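# Descent methods for elliptic inverse problems can fail to converge strongly without iterative regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The energy least-squares functional makes the identification of a diffusion coefficient a convex problem. We show that, in dimension $d\ge3$, minimizing it over the box $\lambda\le a\le\Lambda$ in the $L^2$ metric can require regularization even for exact data. For every smooth bounded domain, every smooth positive source and all bounds $0<\lambda<\Lambda$, we construct an identifiable measurable coefficient and a relatively open set of initial guesses. From these guesses the gradient flow, the proximal point method and the projected Landweber iteration converge weakly to the coefficient but stay at a positive distance from it. So does the projected gradient method when $\Lambda<3\lambda$. Step sizes are assumed suitably bounded and nonsummable. Strong convergence returns if some solution is uniformly separated from the bounds or, for the proximal and gradient methods, if a slowly vanishing Tikhonov term is added.

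*Keywords:* Inverse problem; Parameter identification; Iterative regularization; Proximal point method; Weak and strong convergence; Laminates

## 1. Introduction

Estimating a transmissivity or a thermal conductivity from an observed steady state leads to the boundary value problem

$$-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1}$$

Write $u=F(a)$ for its solution. The inverse problem is to recover $a$ from an observation $z$ of $u$. One can integrate (1) as a transport equation for $a$ [21], or minimize a misfit; see [5] for uniqueness and stability. The energy functional

$$J(a)=\frac12\int_\Omega a\,|\nabla(F(a)-z)|^2 \tag{2}$$

of Zou [24] and Knowles [19] is a particularly attractive misfit because it is convex [12].

Khan and Rouhani [17] exploited this convexity through Bakushinskii's principle of iterative regularization [2]. They added a Tikhonov term whose weight tends to zero during the iteration, and obtained strong convergence in a Hilbert space on which the gradient is Lipschitz continuous. Rates for Tikhonov regularization of (2) appear in [15], and a total variation solver in [23].

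Is the added term needed? For general convex functions it is, by the examples of Baillon [1], Güler [13] and Hundal [16] (see also [4]). In those examples, however, the function or the constraint set is designed for the purpose. For least-squares problems there are positive results under symmetry or cone conditions [7,14,18,20], while for the projected Landweber iteration the general theory gives weak convergence [10]. We know of no earlier counterexample for (2) with pointwise bounds. Here the domain, the source and the constraint set are prescribed, and only the true coefficient and the initial guess can be chosen.

Our main result, Theorem 4.1, supplies such a counterexample for $d\ge3$, smooth $\Omega$ and smooth $f>0$. The data are exact, the coefficient is uniquely determined, and the contrast $\Lambda/\lambda$ may be arbitrarily close to one. Nevertheless, from an open set of initial guesses, a whole class of descent methods in the $L^2$ metric never comes close to the coefficient. No stopping rule can repair this. Relaxing the two bounds by any amount does repair it.

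The coefficient contains thin laminated sheets in which it almost attains the bounds. These sheets act as valves: an admissible perturbation of the coefficient can drive a sideways current through them in one direction only. Infinitely many valves, each effective down to a prescribed residual, force the error to follow an infinite spiral through ever finer oscillations. The spiral is the one behind Hundal's example [16], and the lamination formulas are classical [22]. The new step is to realize the spiral within (1).

Section 2 introduces the methods. Section 3 gives the convergence results, whose proofs adapt known arguments. Section 4 contains the counterexample, and Section 5 some remarks.

## 2. Problem formulation and descent methods

Let $\Omega\subset\mathbb R^d$ be a bounded domain, let $f\in H^{-1}(\Omega)$ and $z\in H_0^1(\Omega)$, and let $0<\lambda<\Lambda$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_{-1}$ for the norm dual to $\|\nabla\cdot\|$ on $H_0^1(\Omega)$. Set

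$$\mathcal A=\{a\in L^2(\Omega):\lambda\le a\le\Lambda\},\qquad r(a)=\|\nabla\cdot(a\nabla z)+f\|_{-1}.$$

We assume that the data are exact, so that $\mathcal S=\{a\in\mathcal A:r(a)=0\}$ is nonempty. Dirichlet's principle gives

$$J(a)=\sup_{v\in H_0^1}\Big\{f(v)-\int a\nabla z\cdot\nabla v-\frac12\int a|\nabla v|^2\Big\}.$$

Hence $J$, like $r$, is convex and weakly lower semicontinuous on $\mathcal A$, and

$$\Lambda^{-1}r(a)^2\le2J(a)\le\lambda^{-1}r(a)^2. \tag{3}$$

Its derivative is $J'(a)=\frac12(|\nabla z|^2-|\nabla F(a)|^2)\in L^1(\Omega)$. Let $P_{\mathcal A}$ denote pointwise truncation to $[\lambda,\Lambda]$.

**Algorithm 1.** Choose $a_0\in\mathcal A$, steps $\alpha_n\in(0,1]$ with $\sum\alpha_n=\infty$, and parameters $\epsilon_n\ge0$. Use either the proximal iteration

$$a_{n+1}=\operatorname*{argmin}_{a\in\mathcal A}\Big\{J(a)+\epsilon_n\langle a_n,a\rangle+\frac{\|a-a_n\|^2}{2\alpha_n}\Big\} \tag{4}$$

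or the projected gradient iteration of [17, Eq. (15)],

$$a_{n+1}=P_{\mathcal A}\big[a_n-\alpha_n(J'(a_n)+\epsilon_na_n)\big]. \tag{5}$$

Whenever (5) is used, we assume that $z$ is Lipschitz, that $\varkappa:=3\lambda-\Lambda>0$, and that $\alpha_n\|\nabla z\|_\infty^2\le\varkappa/4$.

We treat the unregularized methods together.

**Definition 2.1.** Let $K\ge1$. A sequence $\{a_n\}\subset\mathcal A$ is a *$K$-descent sequence* if there are $\alpha_n\in(0,K]$ with $\sum\alpha_n=\infty$ such that

$$\|a_{n+1}-b\|^2\le\|a_n-b\|^2+\alpha_n\big(Kr(b)^2-K^{-1}r_n^2\big)\quad\text{for all }b\in\mathcal A, \tag{6}$$

where $r_n=\min\{r(a_n),r(a_{n+1})\}$.

**Lemma 2.2.** *There is $K=K(\lambda,\Lambda)$ such that both versions of Algorithm 1 satisfy, for all $b\in\mathcal A$,*

$$\begin{aligned}\|a_{n+1}-b\|^2+\tfrac12\|a_{n+1}-a_n\|^2\le{}&\|a_n-b\|^2+\alpha_n\big(Kr(b)^2-K^{-1}r_n^2\big)\\&-2\alpha_n\epsilon_n\langle a_n,a_{n+1}-b\rangle.\end{aligned} \tag{7}$$

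*For $\epsilon_n=0$ they therefore generate $K$-descent sequences. So do the gradient flow of $J$ on $\mathcal A$, sampled at integer times, and the projected Landweber iteration for $\frac12r^2$ with nonsummable steps $\alpha_n\le\min\{1,\|\nabla z\|_\infty^{-2}\}$.*

**Proof.** For (4), use (3) and the strong convexity of the objective.

For (5), the pointwise projection inequality gives

$$\|a_{n+1}-b\|^2+\|a_{n+1}-a_n\|^2\le\|a_n-b\|^2-2\alpha_n\int(J'(a_n)+\epsilon_na_n)(a_{n+1}-b).$$

Put $w=F(a_n)-z$. Then $-2J'(a_n)=2\nabla z\cdot\nabla w+|\nabla w|^2$, and testing (1) with $w$ gives

$$\int(a_n-b)\nabla z\cdot\nabla w\le-\int a_n|\nabla w|^2+r(b)\|\nabla w\|.$$

Since $2a_n+b-a_{n+1}\ge\varkappa$, we obtain

$$-2\int J'(a_n)(a_{n+1}-b)\le-\varkappa\|\nabla w\|^2+2\|\nabla w\|\big(r(b)+\|\nabla z\|_\infty\|a_{n+1}-a_n\|\big).$$

Young's inequality, the step bound and $\Lambda\|\nabla w\|\ge r(a_n)$ now yield (7).

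Along the gradient flow, $J$ decreases and $\frac d{dt}\|a-b\|^2\le2(J(b)-J(a))$; see [6]. Finally, the gradient of $\frac12r^2$ has Lipschitz constant at most $\|\nabla z\|_\infty^2$. The usual projected gradient inequality thus gives (6) with the bracket $r(b)^2-r(a_{n+1})^2$. $\square$

## 3. Convergence with and without regularization

Part (b) below uses the reflection argument of Bruck [7] and Okochi [20]. Part (c) follows the treatment of slowly vanishing Tikhonov terms in [8].

**Theorem 3.1.** *Let $\mathcal S\neq\emptyset$. Then:*

(a) *Every descent sequence converges weakly to an element of $\mathcal S$.*

(b) *If $\lambda+\eta\le a^\dagger\le\Lambda-\eta$ for some $a^\dagger\in\mathcal S$ and $\eta>0$, the convergence is strong.*

(c) *If $\epsilon_n\to0$ and $\sum\alpha_n\epsilon_n=\infty$, Algorithm 1 converges strongly to the element $a^*$ of minimal norm in $\mathcal S$.*

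**Proof.** (a) For $b\in\mathcal S$, inequality (6) shows that $\|a_n-b\|$ is nonincreasing and that $\sum\alpha_nr_n^2<\infty$. In particular, $\liminf r(a_n)=0$.

Fix $\rho>0$. For large $n$, let $p$ be the last index not exceeding $n$ with $r(a_p)\le\rho$. Then $p\to\infty$ as $n\to\infty$. Summing (6) with $b=a_p$ gives

$$\|a_n-a_p\|^2\le K^2\rho^2+K\sum_{i>p}\alpha_ir_i^2.$$

So each weak cluster point lies within $K\rho$ of the weakly compact set $\{a\in\mathcal A:r(a)\le\rho\}$. As $\rho$ is arbitrary, it belongs to $\mathcal S$. A sequence that is Fejér monotone with respect to a set containing its weak cluster points converges weakly [3, Theorem 5.5].

(b) Put $h_n=a_n-a^\dagger$ and $\mu=\min\{1/K,\eta/(\Lambda-\lambda)\}$. There are infinitely many $N$ with $r(a_N)=\min_{i\le N}r(a_i)$. Indeed, $\liminf r(a_n)=0$, and the sequence is constant once it enters $\mathcal S$.

For such an $N$, the point $b=a^\dagger-\mu h_N$ lies in $\mathcal A$ and $r(b)=\mu r(a_N)$. Hence (6) gives $\|h_N+\mu h_N\|\le\|h_n+\mu h_N\|$ for $n\le N$. Expanding, we find

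$$\|h_n-h_N\|^2\le(1+\mu^{-1})\big(\|h_n\|^2-\|h_N\|^2\big).$$

Since $\|h_n\|$ converges, $\{h_n\}$ is a Cauchy sequence.

(c) We have $\langle a^*,a^*-b\rangle\le0$ for $b\in\mathcal S$. By weak compactness, for each $\eta>0$ there is $M$ with $\langle a^*,a^*-a\rangle\le\eta+Mr(a)^2$ on $\mathcal A$. Since $\mathcal A$ is bounded,

$$\langle a_n,a_{n+1}-a^*\rangle\ge\|a_n-a^*\|^2-\eta-Mr_n^2-C\|a_{n+1}-a_n\|.$$

Inserting this into (7) gives, for large $n$,

$$\|a_{n+1}-a^*\|^2\le(1-2\alpha_n\epsilon_n)\|a_n-a^*\|^2+2\alpha_n\epsilon_n(\eta+C^2\epsilon_n).$$

Therefore $\limsup\|a_n-a^*\|^2\le\eta$. $\square$

## 4. A counterexample

**Theorem 4.1.** *Let $d\ge3$, let $\partial\Omega$ be smooth, and let $f\in C^\infty(\overline\Omega)$ be positive. Let $0<\lambda<\Lambda$ and $K\ge1$. Then there is $a^\dagger\in\mathcal A$ such that, with $z=F(a^\dagger)$:*

(a) *The function $z$ is Lipschitz, $\lambda<a^\dagger<\Lambda$ a.e., and $a^\dagger$ is the only $a\in L^\infty(\Omega)$ with $-\nabla\cdot(a\nabla z)=f$.*

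(b) *There are $c>0$ and a nonempty relatively open set $\mathcal U\subset\mathcal A$ such that every $K$-descent sequence with $a_0\in\mathcal U$ satisfies $\|a_n-a^\dagger\|\ge c$ for all $n$.*

Thus a single coefficient defeats all four unregularized methods of Lemma 2.2, for all the step sizes allowed there. The set $\mathcal U$ contains smooth functions. Since the iterates are uniformly bounded and converge weakly to $a^\dagger$, no subsequence converges even in measure.

We first reduce (b) to a statement that involves no algorithm.

**Lemma 4.2.** *Let $\mathcal S=\{a^\dagger\}$. Suppose there are functions $h_j$, $j\ge0$, with $h_0\ne0$, and positive numbers $\eta_j$ and $\rho_j\downarrow0$, such that*

$$a^\dagger+h_j\in\mathcal A,\qquad Kr(a^\dagger+h_j)\le\rho_j, \tag{8a}$$

$$\langle b-a^\dagger,h_j-h_{j+1}\rangle\le\eta_j\quad\text{whenever }b\in\mathcal A,\ r(b)\le\rho_j, \tag{8b}$$

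$$\sum_j(2\eta_j+\rho_j^2)\le\tfrac14\|h_0\|^2. \tag{8c}$$

*Then Theorem 4.1(b) holds with $\mathcal U=\{a\in\mathcal A:\|a-a^\dagger-h_0\|<\frac12\|h_0\|\}$.*

**Proof.** Let $n_j$ be the first index with $r(a_{n_j})\le\rho_j$, and put $n_{-1}=0$. Apply (6) with $b=a^\dagger+h_j$ for $n_{j-1}\le n<n_j$. By (8a), the last term of (6) is nonpositive except at the final step, where it is at most $\rho_j^2$.

Set $y_j=a_{n_j}-a^\dagger$ and $E_j=\|y_j\|^2-2\langle y_j,h_j\rangle$. We obtain $E_0\le-\frac34\|h_0\|^2+\rho_0^2$ and, by (8b),

$$E_{j+1}\le\|y_j\|^2-2\langle y_j,h_{j+1}\rangle+\rho_{j+1}^2\le E_j+2\eta_j+\rho_{j+1}^2.$$

Hence $E_j\le-\frac12\|h_0\|^2$, which implies $\|y_j\|\ge\|h_0\|^2/(4\operatorname{diam}\mathcal A)$.

The indices $n_j$ are unbounded, since otherwise $y_j=0$ eventually. As $\|a_n-a^\dagger\|$ is nonincreasing, the lower bound holds for all $n$. $\square$

We now fix a background. Put $m=(\lambda+\Lambda)/2$, $\ell=(\Lambda-\lambda)/10$ and $u=F(m)$. By Hopf's lemma there is $u_0>0$ such that $\nabla u\ne0$ on $\{u\le2u_0\}$. Near a point where $u=u_0$, replace $u$ by its affine Taylor polynomial on a ball of radius $\varrho$, using a cutoff in the doubled ball. The resulting function $\bar z$ is $O(\varrho)$-close to $u$ in $C^1$ and bounded in $C^2$.

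Solve $\nabla\cdot(k\nabla\bar z)=-f-m\Delta\bar z$ along the trajectories of $-\nabla\bar z$, with $k=0$ on $\{u\ge2u_0\}$. The right side is bounded, and each trajectory spends time $O(\varrho)$ in its support. Thus $k$ is smooth and $k=O(\varrho)$. For small $\varrho$, the coefficient $\bar a=m+k$ satisfies $|\bar a-m|\le\ell/2$ and $F(\bar a)=\bar z$.

Similarities of $\mathbb R^d$ and multiplication of $f$ by a positive constant affect the theorem only through $K$. We may therefore assume that

$$\nabla\bar z=e\quad\text{on }Q=(0,1)\times Y,\qquad Y=(0,1)^{d-1},$$

where $Q$ lies in the smaller ball, $x=(s,y)$, and $e$ is the unit vector in the $s$ direction. Vectors orthogonal to $e$ are called *horizontal*, and $\mathcal D=C_c^\infty(Y;\mathbb R^{d-1})$.

A pair $(a,z)\in C^\infty(\overline\Omega)^2$ is *regular* if $\lambda<a<\Lambda$ on $\overline\Omega$, $z=F(a)$, $z-\bar z\in C_c^\infty(Q)$, and $\partial_sz>0$ in $Q$. For such a pair, the trajectories of $-\nabla z$ through $Q$ leave $Q$ at $s=0$, never return, and reach $\partial\Omega$ transversally in bounded time.

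The next lemma builds a valve in a layer. By (b), it can carry a prescribed horizontal flux $P$. By (c), the flux of any admissible perturbation is, in an averaged sense, a nonnegative multiple of $P$. Part (d) steers vertical currents around the valve.

**Lemma 4.3.** *There are $c_*\in(0,1]$ and $C$, depending only on $d,\lambda,\Lambda$, with the following property. Let $(a,z)$ be regular, and let $I\Subset(0,1)$ be an open interval with $|I|\le1/4$. Assume that $\nabla z=e$ and $|a-m|\le\ell$ on $L=I\times Y$. Let $P\in\mathcal D$ satisfy $|P|\le c_*|I|^2$. Let $\varepsilon>0$ and finitely many $w\in C_c^\infty(Q)$ and $\Psi\in\mathcal D$ be given.*

*Then there are a regular pair $(a',z')$ and functions $g\in C_c^\infty(L)$ and $\theta\in C_c^\infty(Y;[0,1])$, with $\int_Y\theta\le|I|$, such that the following hold for $S=I\times\{\theta=1\}$:*

(a) *The supports of $z'-z$ and $g$ are compact subsets of $S$. Moreover $|\nabla z'|\le C$ on $L$, $|a'-a|\le\varepsilon$ outside $S$, and $\lambda<a'+g<\Lambda$ on $\overline\Omega$.*

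(b) $\|\nabla\cdot(g\nabla z'-|I|^{-1}1_LP)\|_{-1}\le\varepsilon$.

(c) *For each given $w$ there is $w'\in w+C_c^\infty(L)$ with $|\nabla w'|\le C|\nabla w|+1$ such that, for all $b\in\mathcal A$,*

$$\int_L(b-a')(\nabla z'\cdot\nabla w'-\partial_sw)\le\frac C{|I|}\int_L(P\cdot\nabla w)_++C\int_L|\partial_sw|+\varepsilon.$$

(d) *For each given $\Psi$ there is $\Psi'\in\mathcal D$ with $|\Psi'-\Psi|\le\varepsilon$ and $\nabla\cdot\Psi'=\kappa\nabla\cdot\Psi$. Here $\kappa=0$ on $\{\theta=1\}$, $0\le\kappa\le1+2|I|$, and $\int_Y|\kappa-1|\le3|I|$.*

**Proof.** *Step 1: Laminates.* Square brackets denote means over a period. Fix a smooth $1$-periodic function $\omega(t)$ with $[\omega]=0$ and $-\omega_0\le\omega\le1$, equal to $1$ on an interval. Here $\omega_0>0$ is small, depending on $\lambda,\Lambda$.

On the interval $\lambda/\Lambda\le1+\gamma\le\Lambda/\lambda$, the function $V(\gamma)=[(1+\gamma\omega)^{-1}]-1$ satisfies $V''>0$ and $V(0)=V'(0)=0$. Hence $U(\gamma)=\operatorname{sgn}(\gamma)\sqrt{V(\gamma)}$ is smooth and $U'>0$.

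Given a number $\hat a$, a horizontal vector $v$, an amplitude $\chi\in[0,1]$, a parameter $\varsigma>0$ and a sign, define

$$\xi=e-\varsigma v,\qquad\alpha=\hat a-\varsigma\chi^2|v|^2,\qquad U(\gamma)=\pm\chi|\xi|(\varsigma\alpha)^{-1/2},$$

$$A=\frac{\alpha}{1+\gamma\omega},\qquad E=e+\gamma\omega\,\frac{\xi}{|\xi|^2}.$$

Since $[A]=\alpha(1+V)$ and $[A\gamma\omega]=-\alpha V$, we have

$$AE\cdot\xi=\alpha,\qquad[AE]=\hat ae+\chi^2v,\qquad C^{-1}\le E\cdot e\le|E|\le C. \tag{9}$$

On $\{\omega=1\}$, the function $A$ equals $A_*=\alpha/(1+\gamma)$.

Let $|\hat a-m|\le\ell$ and $0\le\eta\le\ell$. For $v=0$, we can choose $\varsigma$ so that at $\chi=1$ we have $A_*=\lambda+\eta$ for the plus sign, and $A_*=\Lambda-\eta$ for the minus sign. Moreover $\partial_\varsigma A_*\ne0$ there, and $\partial_\chi A_*\ne0$ for all $\chi\in[0,1]$. By the implicit function theorem and compactness, these statements persist for $|v|\le c_1$, with $c_1>0$ independent of $\hat a$ and $\eta$.

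The values of $A$ lie between $A_*$ and $\alpha/(1-\gamma\omega_0)$. If $\omega_0$ and $c_1$ are small, it follows that for all $\chi$

$$\lambda+\eta\le A\le m+2\ell\quad(+),\qquad m-2\ell\le A\le\Lambda-\eta\quad(-). \tag{10}$$

*Step 2: Sheets.* Divide $Y$ into small cubes $R$ with centers $y_R$, and $I$ into short intervals $I'$. Choose the following smooth cutoffs with values in $[0,1]$:

- $\chi_R,\hat\chi_R\in C_c^\infty(R)$, with $\hat\chi_R=1$ on $\operatorname{supp}\chi_R$;
- $\beta_1(s),\beta_2(s)$, translates of each other, compactly supported in the two halves of $I'$;
- $1$-periodic $\Theta_1,\Theta_2$, translates of each other with disjoint supports, and a $1$-periodic $\Theta$ equal to $1$ on both supports.

We require $[\Theta]<|I|$ and $\phi:=[\Theta_1^4+\Theta_2^4]\ge|I|/2$. We can make $\chi_R$ and $\beta_1+\beta_2$ equal to $1$, and each $\Theta_i$ equal to $0$ or $1$, outside sets of arbitrarily small relative measure.

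Put $c_0=\ell/\Lambda$ and $p=P(y_R)/(c_0\phi|I|)$. Then $|p|\le c_1$ if $c_*$ is small. Since $d\ge3$, there is a horizontal unit vector $p^\perp$ orthogonal to $p$. Evaluate $\Theta,\Theta_1,\Theta_2$ at $n_1y\cdot p^\perp$, and on the box $I'\times R$ set

$$\chi_+=\chi_R(\beta_1\Theta_1+\beta_2\Theta_2),\qquad\chi_-=\chi_R(\beta_1\Theta_2+\beta_2\Theta_1),\qquad\theta=\hat\chi_R\Theta,$$

$$\sigma=\chi_+^2-\chi_-^2=\chi_R^2(\beta_1^2-\beta_2^2)(\Theta_1^2-\Theta_2^2),$$

$$q=\Big(a-\int_{\inf I'}^sp\cdot\nabla\sigma\,ds'\Big)e+\sigma p.$$

Then $q-ae$ has compact support in $S$, and $\nabla\cdot q=\partial_sa=-f$. The derivative $p\cdot\nabla$ acts only on $\chi_R$. Hence $q\cdot e-a=O(|I'|)$ uniformly in $n_1$.

The parameters are fixed in this order: $\eta>0$; the cubes and the shapes of the cutoffs; $|I'|$; $n_1$; and a last frequency $n$.

*Step 3: An exact solution.* On $\operatorname{supp}\chi_\pm$, use Step 1 with the corresponding sign and with $v=\pm p$, $\chi=\chi_\pm(x)$ and $\hat a=q(x)\cdot e$. For $\varsigma$ take the constant belonging to the value of $a$ at the center of the box, so that $\xi$ is locally constant. Elsewhere in $L$ put $A=q\cdot e$ and $E=e$.

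Then $[AE]=q$. If the boxes are small, (10) holds with $\eta/2$ and $3\ell$ in place of $\eta$ and $2\ell$. Also $A_*\le\lambda+2\eta$ where $\sigma=1$, and $A_*\ge\Lambda-2\eta$ where $\sigma=-1$.

Let $\omega_1$ be a periodic primitive of $\omega$. Substituting $t=n\xi\cdot x$, define

$$z'=z+n^{-1}|\xi|^{-2}\gamma(x)\omega_1(t).$$

Then $\nabla z'=E+O(1/n)$, and $A\nabla z'=AE+n^{-1}H(x,t)$ with $H$ smooth and periodic in $t$. By the first identity in (9),

$$\nabla\cdot(A\nabla z')+f=G(x,t)+O(1/n),\qquad G=\nabla_x\cdot(AE)+f+\xi\cdot\partial_tH.$$

The function $G$ vanishes off the supports of $\chi_\pm$, and $[G]=\nabla\cdot q+f=0$. Set

$$\tilde a=A-\frac1{n(1+\gamma\omega)}\int_0^tG(x,t')\,dt'$$

in $L$, and $\tilde a=a$ elsewhere. The residual $G_n=\nabla\cdot(\tilde a\nabla z')+f$ is compactly supported in $L$ and is uniformly $O(1/n)$.

Solve $\nabla\cdot(k\tilde a\nabla z')=-G_n$ along the trajectories of $-\nabla z'$, with $k=0$ at the top of $L$, and extend $k$ by zero. The time needed to cross $L$ is bounded by (9), and $\nabla\cdot(\tilde a\nabla z')$ is bounded. Below $L$ the equation does not depend on $n$. Thus $k$ is smooth and uniformly $O(1/n)$.

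For large $n$, the coefficient $a'=(1+k)\tilde a$ forms a regular pair with $z'$, and $a'\nabla z'\rightharpoonup q$ in $L^2(L)$ as $n\to\infty$. Put $g=c_0\sigma a'$. Where $g>0$ we have $a'<m+4\ell$, where $g<0$ we have $a'>m-4\ell$, and $|g|\le\ell$. This proves (a).

*Step 4: Proof of* (b). We use that weak convergence in $L^2$ implies strong convergence in $H^{-1}$. As $n\to\infty$,

$$\nabla\cdot(g\nabla z')=c_0(\nabla\sigma\cdot a'\nabla z'-\sigma f)\rightharpoonup\nabla\cdot(c_0\sigma q)\quad\text{in }L^2.$$

The limit is bounded in $L^2$ uniformly in $n_1$. Write

$$c_0\sigma q=c_0\sigma ae+c_0\sigma(q\cdot e-a)e+c_0\sigma^2p.$$

As $n_1\to\infty$, the first term tends weakly to zero and the second remains $O(|I'|)$. The third tends weakly to $|I|^{-1}\chi_R^4(\beta_1^4+\beta_2^4)P(y_R)$, which is as close to $|I|^{-1}P$ in $L^2(L)$ as we wish.

*Step 5: Proof of* (c). Fix a smooth periodic $\varpi\ge0$, supported in $\{\omega=1\}$, with $[\varpi]=1$. Because $[AE]=q$, the equation

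$$\alpha\,\partial_tB=(\varpi q-AE)\cdot\nabla w,\qquad B(x,0)=0,$$

has a periodic solution, and $|\partial_tB|\le C|\nabla w|$. Set $w'=w+n^{-1}(\chi_++\chi_-)B$. The gradient bound holds for large $n$.

On $\{\sigma=0\}$ the integrand in (c) vanishes a.e. The set $\{0<|\sigma|<1\}$ has arbitrarily small measure, and the integrand is bounded there by $C(1+\sup|\nabla w|)$. On $\{|\sigma|=1\}$, formula (9) gives

$$a'\nabla z'\cdot\nabla w'=\varpi\,q\cdot\nabla w+O(1/n).$$

At points of this set where $\varpi\ne0$, every $b\in\mathcal A$ satisfies $-3\eta\le\sigma(b-a')\le\Lambda$. Since $\sigma q=p+\sigma(q\cdot e)e$, the integrand on $\{|\sigma|=1\}$ is at most

$$C(p\cdot\nabla w)_++C|\partial_sw|+C\eta|\nabla w|+O(1/n).$$

Finally,

$$\lim_{n_1\to\infty}\int_L\sigma^2(p\cdot\nabla w)_+\le\frac1{c_0|I|}\sum_R\int_{I\times R}(P(y_R)\cdot\nabla w)_+.$$

This gives (c) when $\eta$ and the cubes are small.

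*Step 6: Proof of* (d). As $n_1\to\infty$, we have $\theta\rightharpoonup\bar\theta=\sum_R\hat\chi_R[\Theta]<|I|$. In particular $\int\theta\le|I|$ for large $n_1$, and $\kappa_0=(1-\theta)/(1-\bar\theta)\rightharpoonup1$.

Let $D=\nabla\cdot\Psi$. If $D=0$, take $\Psi'=\Psi$ and $\kappa=\kappa_0$. Otherwise put

$$\kappa=\kappa_0(1-cD),\qquad c=\int\kappa_0D\Big/\int\kappa_0D^2\longrightarrow0.$$

The stated bounds on $\kappa$ follow. The functions $(\kappa-1)D\in C_c^\infty(Y)$ have mean zero, are uniformly bounded and tend weakly to zero. Lemma A.1 supplies $\Psi'-\Psi$. $\square$

**Proof of Theorem 4.1.** Fix nonzero functions $\chi\in C_c^\infty(Y;[0,\ell/2])$ and $\chi_1\in C_c^\infty((0,1);[0,1])$. From now on, constants depend only on these functions and on $d,\lambda,\Lambda$.

For a large integer $N$, put $N_k=2^kN$ and $\delta_k=N_k^{-3}$. Divide the indices $j=0,1,\dots$ into consecutive *stages* $k=1,2,\dots$ of length $N_k$. Within stage $k$, let the angle $t_j$ start at $0$ and increase in steps of $\pi/(2N_k)$.

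*Step 1: Placing the layers.* Choose recursively cutoffs $\chi_k$, profiles $\psi_k$ and finite sets of *heights*, as follows.

(i) For $k\ge2$, the smooth function $\chi_k$ satisfies $0\le\chi_k\le\chi_{k-1}$ and $\int(\chi_{k-1}-\chi_k)\le\delta_k$. It vanishes near the heights of all stages up to $k-2$.

(ii) The function $\psi_k$ is a smoothed triangular wave of period at most $1$. It satisfies $|\psi_k'|\le1$, $[1-\psi_k'^2]\le\delta_k$, and $\sup|\psi_k|\,(1+\sup|\chi_k'|)\le\delta_k$.

(iii) Once $\chi_{k+1}$ and $\psi_{k+1}$ are known, choose a grid on $[0,1]$ for stage $k$. On each cell, the functions $\chi_i(s)\psi_i'(s+c)$, for $i=k,k+1$ and $c\in\mathbb R$, must vary by at most $\delta_k$. The mesh must also be less than half the distance from $\operatorname{supp}\chi_k$ to the heights of stages up to $k-2$. Call a cell *active* if it meets $\operatorname{supp}\chi_k$. For each $j$ in stage $k$, select one height inside each active cell, all heights being distinct.

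Number the heights $\nu=1,2,\dots$ so that the associated index $j(\nu)$ is nondecreasing. A height of stage $k$ has positive distance from the union of the active cells of stages $k+2,k+3,\dots$. In particular, every height is isolated.

We can therefore center an interval $I_\nu$ at each height so that the doubled intervals $2I_\nu$ are disjoint, lie in their own cells, and avoid those later active cells. We also arrange that the intervals of stage $k$ have total length at most $\delta_k$. Put $L_\nu=I_\nu\times Y$.

*Step 2: The spiral.* Let $\mathbf n_k$ be the unit vector in the $y_1$ direction for odd $k$, and in the $y_2$ direction for even $k$. With $\tau_0=1$ and $0<\tau_k\le\delta_k\tau_{k-1}$, define

$$W_k=\chi_k(s)\chi(y)\,\psi_k(s+y\cdot\mathbf n_k/\tau_k),\qquad X_k=\chi_k(s)\chi(y)\,\psi_k'(s+y\cdot\mathbf n_k/\tau_k).$$

By (i) and (ii),

$$\partial_sW_k=X_k+O(\delta_k),\quad\nabla_yW_k=\tau_k^{-1}X_k\mathbf n_k+O(1),\quad\int|X_{k+1}^2-X_k^2|\le C\delta_k. \tag{11}$$

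For $j$ in stage $k$, set

$$\begin{aligned}x_j&=\cos t_j\,X_k+\sin t_j\,X_{k+1},\\w_j&=-\sin t_j\,W_k+\cos t_j\,W_{k+1},\\\Psi_j&=\cos t_j\,\tau_kW_k\mathbf n_k+\sin t_j\,\tau_{k+1}W_{k+1}\mathbf n_{k+1}.\end{aligned}$$

Then, uniformly on $Q$, and also for the last index of a stage,

$$\nabla_y\cdot\Psi_j=x_j+O(\delta_k),\qquad x_{j+1}-x_j=\frac\pi{2N_k}\partial_sw_j+O(N_k^{-2}). \tag{12}$$

Let $\widetilde\Psi_j$ be the continuous field that agrees with $\Psi_j$ at the grid points of stage $k$, is affine in $s$ on each $I_\nu$ with $j(\nu)=j$, and is independent of $s$ between these intervals. If $[s_-,s_+]$ is the cell of $I_\nu$, put $P_\nu=\widetilde\Psi_j(s_-,\cdot)-\widetilde\Psi_j(s_+,\cdot)$. Then, using (iii),

$$\partial_s\widetilde\Psi_j=-\sum_{j(\nu)=j}|I_\nu|^{-1}1_{L_\nu}P_\nu,\qquad\nabla_y\cdot\widetilde\Psi_j=x_j+O(\delta_k). \tag{13}$$

Since $|P_\nu|\le C\tau_k$, we may choose the $\tau_k$ so small that $|P_\nu|\le\frac12c_*|I_\nu|^2$ for every $\nu$.

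The following sign property is the reason for these choices. If $i\ge j$ and $i$ is in stage $k'$, then

$$\sum_{j(\nu)=i}\frac1{|I_\nu|}\int_{L_\nu}(P_\nu\cdot\nabla w_j)_+\le C\delta_{k'}. \tag{14}$$

To prove it, let $s,s'$ lie in one cell of stage $k'$, and put $D=\partial_s\Psi_i(s,y)\cdot\nabla w_j(s',y)$. We use (11), (iii) and $\mathbf n_k\perp\mathbf n_{k+1}$, and evaluate the $X$'s at $(s,y)$.

If $k'=k$, then $t_i\ge t_j$, and

$$D=\sin t_i\cos t_j\,X_{k+1}^2-\cos t_i\sin t_j\,X_k^2+O(\delta_k)\ge-|X_{k+1}^2-X_k^2|-C\delta_k.$$

If $k'=k+1$, then $D=\cos t_i\cos t_j\,X_{k+1}^2+O(\delta_{k'})\ge-C\delta_{k'}$.

If $k'\ge k+2$, then $|D|\le C\tau_{k'}/\tau_{k+1}\le C\delta_{k'}$.

As $P_\nu=-\int_{s_-}^{s_+}\partial_s\Psi_i\,ds$, integration and (11) give (14).

*Step 3: Inserting the valves.* Start from $(a^0,z^0)=(\bar a,\bar z)$. At step $\mu$, apply Lemma 4.3 to $(a^{\mu-1},z^{\mu-1})$ on $L_\mu$, with tolerance $\varepsilon_\mu$ and the current $P_\mu$. The given functions are the $w_j$ with $j\le j(\mu)$. The given fields are the nonzero grid values of all $\widetilde\Psi_j$ whose stage exceeds that of $\mu$ by at most one.

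We obtain $(a^\mu,z^\mu)$, $g_\mu$, $\theta_\mu$, $S_\mu$ and functions $w'_{j,\mu}$. Replace the given grid values by the fields from part (d), and update $\widetilde\Psi_j$ and $P_\nu$ accordingly. The first identity in (13) is preserved. Multiplying $\theta_\mu$ by a cutoff in $s$, we also obtain

$$\zeta_\mu\in C_c^\infty(2I_\mu\times Y;[0,1]),\qquad\zeta_\mu=1\text{ on }S_\mu,\qquad\int|\partial_s\zeta_\mu|\le2|I_\mu|.$$

The test function for the index $j$ will be

$$w_j^*=w_j-\sum_{j(\nu)<j}\zeta_\nu w_j+\sum_{j(\nu)\ge j}(w'_{j,\nu}-w_j).$$

Its corrections have disjoint supports. By Lemma 4.3(c), it belongs to $H_0^1(\Omega)$ and satisfies $\|\nabla w_j^*\|\le M_j$, where $M_j\ge1$ depends only on $w_j$ and the $\zeta_\nu$ with $j(\nu)<j$. Thus $M_j$ *is known before the first valve of index $j$ is built*. At that moment, choose $0<\rho_j\le N_k^{-2}/M_j$, smaller than $\rho_{j-1}$ if $j\ge1$.

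Put $\Gamma_j=1+\max_{i\le j}\sup|\nabla w_i|$. We impose three requirements on the tolerances.

(R1) We have $\sum\varepsilon_\mu\le\ell/2$. For each $\nu$, the sum $\sum_{\mu>\nu}\varepsilon_\mu$ is less than the distance of the values of $a^\nu$ and $a^\nu+g_\nu$ from $\{\lambda,\Lambda\}$.

(R2) For each $\nu$, the tolerances of the steps at which $\widetilde\Psi_{j(\nu)}$ is updated sum to at most $c_*|I_\nu|^2/(4\Gamma_{j(\nu)})$. These steps include all $\mu\ge\nu$.

(R3) For each $j$, we have $\sum_{j(\mu)\ge j}\varepsilon_\mu\le(3K)^{-1}\rho_j\min_{j(\nu)=j}|I_\nu|$.

Each $\varepsilon_\mu$ occurs in finitely many of these conditions, and their bounds are known at step $\mu$. It suffices to take $2^{-\mu-1}$ times the smallest bound. By (R1) and (R2), the hypotheses of Lemma 4.3 hold at every step.

The coefficients $a^\mu$ converge pointwise to a function $a^\dagger$ with $\lambda<a^\dagger<\Lambda$. The states $z^\mu$ are uniformly Lipschitz and converge in $H_0^1(\Omega)$ to a function $z$. Hence $z=F(a^\dagger)$.

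*Step 4: Identifiability.* Let $h\in L^\infty(\Omega)$ satisfy $\nabla\cdot(h\nabla z)=0$, and put $H_\mu=h(1-\sum_{\nu>\mu}\zeta_\nu)$. Then $H_\mu\nabla z^\mu=H_\mu\nabla z$. Also $\nabla z=e$ wherever $\nabla\zeta_\nu\ne0$. Therefore

$$\nabla\cdot(H_\mu\nabla z^\mu)=-h\sum_{\nu>\mu}\partial_s\zeta_\nu\longrightarrow0\quad\text{in }L^1(\Omega).$$

Lemma A.2, with test function $z^\mu$, gives $\int|H_\mu||\nabla z^\mu|^2\to0$. Thus $h\nabla z=0$.

In $Q$ we have $\partial_sz>0$ a.e. Outside $Q$ we have $z=\bar z$, whose critical set is null because $f>0$. Hence $h=0$, which proves part (a).

*Step 5: Verification of* (8). Let $j$ be in stage $k$. By Lemma 4.3(d), the successive versions of $\nabla_y\cdot\widetilde\Psi_j$ converge in $L^1$ to a function $\tilde x_j$, with $|\tilde x_j|\le2\ell$ if $N$ is large.

This function vanishes on every $S_\nu$. For stages up to $k-2$ this follows from Step 1, and for the other stages it follows from the updates. Define

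$$h_j=\tilde x_j+\sum_{j(\nu)=j}g_\nu.$$

By (R1), $a^\dagger+h_j\in\mathcal A$. The intervals of stages $k-1,k,\dots$ have total length $O(\delta_k)$, so (13) and Lemma 4.3(d) give

$$\|h_j-x_j\|_{L^1}\le C\delta_k. \tag{15}$$

Let $P_\nu^\infty$ be the limit of the updated fluxes. Since $\tilde x_j\nabla z=\tilde x_je$, the first identity in (13) yields

$$\nabla\cdot(h_j\nabla z)=\sum_{j(\nu)=j}\nabla\cdot\big(g_\nu\nabla z^\nu-|I_\nu|^{-1}1_{L_\nu}P_\nu^\infty\big).$$

The field $P_\nu^\infty$ differs from the flux used at step $\nu$ by at most $2\sum_{\mu\ge\nu}\varepsilon_\mu$. Lemma 4.3(b) and (R3) therefore give (8a).

Now let $b\in\mathcal A$ satisfy $r(b)\le\rho_j$, and put $h=b-a^\dagger$. Then

$$\Big|\int h\nabla z\cdot\nabla w_j^*\Big|\le M_j\rho_j\le N_k^{-2}. \tag{16}$$

The function $h(\nabla z\cdot\nabla w_j^*-\partial_sw_j)$ vanishes a.e. outside the doubled layers. We bound its integral over $2I_\nu\times Y$ from above in three cases.

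If $\nu$ has stage at most $k-2$, then $w_j=0$ there and the integral vanishes.

For the other $\nu$ with $j(\nu)<j$, the integrand equals $-h\,\partial_s(\zeta_\nu w_j)$. The integral is at most $C|I_\nu|$.

If $j(\nu)\ge j$, we use Lemma 4.3(c). By (R2), replacing $a^\nu$ by $a^\dagger$, and the flux used at step $\nu$ by the original $P_\nu$, costs at most $C|I_\nu|$. So the integral is at most

$$\frac C{|I_\nu|}\int_{L_\nu}(P_\nu\cdot\nabla w_j)_++C|I_\nu|.$$

Summing over $\nu$ and using (14) and (16), we obtain

$$-\int h\,\partial_sw_j\le N_k^{-2}+C\delta_k+C\sum_{k'\ge k}N_{k'}\delta_{k'}\le CN_k^{-2}.$$

Together with (12) and (15), this proves (8b) with $\eta_j=CN_k^{-2}$.

Finally, $\sum_j(2\eta_j+\rho_j^2)\le C\sum_kN_k^{-1}=C/N$. On the other hand, (ii) and (15) give $\|h_0\|^2=\int\chi_1^2\chi^2+O(\delta_1)$. Thus (8c) holds for large $N$, and Lemma 4.2 proves part (b). $\square$

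## 5. Concluding remarks

For the data of Theorem 4.1, Theorem 3.1(c) shows that the regularized Algorithm 1 converges strongly to $a^\dagger$ from every initial guess. The Tikhonov term of [17] thus has a role even when the data are exact and the solution is unique.

Alternatively, replace the bounds by $\lambda-\eta$ and $\Lambda+\eta$, with $0<\eta<\lambda$. By Theorem 4.1(a), $a^\dagger$ remains the only solution. By Theorem 3.1(b), every descent sequence for the larger box converges strongly to it. Correct but tight a priori bounds can therefore destroy convergence.

The counterexample uses a rough coefficient, the $L^2$ metric, and an open set of initial guesses rather than all of them. It needs two horizontal directions, and we do not know whether the same failure occurs in the plane.

## Appendix

The proofs above use two standard facts.

**Lemma A.1.** *Let $D_n\in C_c^\infty(Y)$ have mean zero, be uniformly bounded and tend weakly to zero. Then there are $\Phi_n\in\mathcal D$ with $\nabla\cdot\Phi_n=D_n$ and $\Phi_n\to0$ uniformly.*

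**Proof.** The Bogovskii operator is a linear right inverse of the divergence on functions of mean zero. It preserves $C_c^\infty$ and maps $L^p(Y)$ boundedly into $W_0^{1,p}(Y)$ for $1<p<\infty$ [11, Section III.3]. For $p>d-1$, the latter space embeds compactly into $C(\overline Y)$. $\square$

**Lemma A.2.** *Let $V\in C^\infty(\overline\Omega;\mathbb R^d)$ and $H\in L^\infty(\Omega)$, and suppose that $G=\nabla\cdot(HV)\in L^1(\Omega)$. Then, for $\varphi\in H_0^1(\Omega)\cap L^\infty(\Omega)$,*

$$\Big|\int|H|\,V\cdot\nabla\varphi\Big|\le\|G\|_{L^1}\|\varphi\|_\infty.$$

**Proof.** By the commutator lemma [9, Lemma II.1], the mollifications $H_\varepsilon$ satisfy $\nabla\cdot(H_\varepsilon V)\to G$ in $L^1_{\mathrm{loc}}$. Moreover $\nabla\cdot(|H_\varepsilon|V)=\operatorname{sgn}(H_\varepsilon)\nabla\cdot(H_\varepsilon V)$. This gives the bound for $\varphi\in C_c^\infty(\Omega)$, and approximation gives the general case. $\square$
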